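\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Mirr}{Mirr}
\newcommand{\nd}{\nabla_{\delta}}

\title{A short convergence proof for adaptive mirror descent
with $\delta$-subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\setcounter{section}{1}

A nonsmooth convex problem
$$\min\{f(x)\,:\,x\in Q,\ g(x)\leqslant 0\}$$
can be solved by switching between subgradient steps for $f$ and for $g$, an
idea due to Polyak \cite{Polyak} and, for mirror descent, to Nemirovsky and
Yudin \cite{NY}. Here $Q$ is a closed convex set in a finite-dimensional space
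with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$, the functions
$f,g:Q\to\mathbb{R}$ are convex, and $x_*$ will denote a solution. We suppose
that for a fixed $\delta\geqslant0$ an oracle returns a
\emph{$\delta$-subgradient} $\nd f(x)$, so that
\begin{equation}\label{eq:sub}
f(x)-f(u)-\delta\leqslant\langle\nd f(x),x-u\rangle\qquad(u\in Q),
\end{equation}
and likewise for $g$.

Stonyakin \cite{S} analysed three adaptive switching methods with this oracle,
listed below as Algorithms 1--3. For $\delta=0$ they appear in \cite{ISPVG}
(Euclidean case), \cite{BDGST} and \cite{SSGT}, respectively. These papers, and
the recent extension to variational inequalities \cite{ASAA}, carry out a new
calculation for each step-size rule. We give a short self-contained proof of
the main theorem of \cite{S} (Theorem~\ref{th:1} below), which yields the other
two theorems of that paper as well. It rests on measuring everything by the
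vector $p_k$ passed to the mirror step. The stopping rule then forces
$\langle p_k,x^k-x_*\rangle\leqslant\|p_k\|_*^2$ on average, and every step for
$g$ violates this inequality. So it holds on average over the steps for $f$.

The statements need one correction. Theorems 1.1 and 1.2 of \cite{S} are printed
without the term $+\delta$ in the bounds for $f$ and $g$, although the proof
there arrives at $\varepsilon+\delta$ for $f$, and Theorem 1.3 there has the
term for $g$. We restore it. Example~\ref{ex} shows that the restored bounds are
attained for all $\varepsilon$ and $\delta$, so the printed ones are false when
$\delta>0$. For $\delta=0$ the two versions coincide.

Let $d$ be a differentiable prox-function, $1$-strongly convex on
$Q$.\footnote{We use only the inequality for $V$ and the first-order optimality
condition for the minimum defining $\Mirr$. Both also hold in the setting of
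\cite[Section 2]{BDGST}, where $\nabla d$ is a continuous selection of
subgradients, as for the entropy on a simplex.} For $x,u\in Q$ put
\begin{gather*}
V(u,x)=d(u)-d(x)-\langle\nabla d(x),u-x\rangle\geqslant\tfrac12\|u-x\|^2,\\
\Mirr_x(p)=\argmin_{u\in Q}\,\{\langle p,u\rangle+V(u,x)\}.
\end{gather*}
The only auxiliary fact we need is a form of the classical mirror descent
estimate \cite{NY,BT}. It involves neither $f$, $g$, $\delta$ nor step sizes. We
prove it by following the tangent planes of $d$.

\begin{lemma}\label{lem}
Let $x^{k+1}=\Mirr_{x^k}(p_k)$ for $0\leqslant k<N$, with arbitrary vectors
$p_k$. If $z\in Q$ and $2V(z,x^0)\leqslant\sum_{k<N}\|p_k\|_*^2$, then
\begin{equation}\label{eq:all}
\sum_{k<N}\langle p_k,x^k-z\rangle\leqslant\sum_{k<N}\|p_k\|_*^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $T_k=d-V(\cdot,x^k)$ be the affine function tangent to $d$ at $x^k$, and let
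$a_k(u)=\langle p_k,x^k-u\rangle-\frac12\|p_k\|_*^2$. By strong convexity,
$$(d-T_k-a_k)(u)\geqslant\tfrac12\bigl(\|u-x^k\|-\|p_k\|_*\bigr)^2\geqslant0
\qquad(u\in Q).$$
By definition, $x^{k+1}$ minimizes this nonnegative function over $Q$. Its
tangent at that point, $T_{k+1}-T_k-a_k$, is therefore nonnegative on $Q$ too,
by first-order optimality. Hence
$\sum_{k<N}a_k\leqslant T_N-T_0\leqslant d-T_0$ on $Q$. At $z$ the right-hand
side is $V(z,x^0)\leqslant\frac12\sum_{k<N}\|p_k\|_*^2$, which gives
\eqref{eq:all}.
\end{proof}

From now on we make the assumptions of \cite{S}: $\varepsilon>0$ is the
accuracy, and the constants $\Theta_0,M_g>0$ satisfy
$$V(x_*,x^0)\leqslant\Theta_0^2,\qquad
\|\nd g(x)\|_*\leqslant M_g\quad(x\in Q).$$
The first condition covers the usual choice $x^0=\argmin_Qd$ with $d(x^0)=0$ and
$d(x_*)\leqslant\Theta_0^2$, since then $T_0\geqslant0$ on $Q$. Steps for $f$ are
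called \emph{productive} and are indexed by $I$. The remaining steps are indexed
by $J$.\footnote{In all three algorithms $g(x^k)>\delta$ for $k\in J$, so
$\nd g(x^k)\neq0$ by \eqref{eq:sub} for $g$ with $u=x_*$. If $\nd f(x^k)=0$ at a
productive step, the step size is undefined, and we stop and return $x^k$. This
point has passed the test on $g$ and satisfies $f(x^k)\leqslant f(x_*)+\delta$
and $v_f^\delta(x^k,x_*)=0$, so the accuracy bounds below are immediate. We
leave this case aside in the proofs.}

\begin{algorithm}[H]
\caption{Adaptive mirror descent with averaging \cite{S}}
\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon$, $\Theta_0$, $x^0$; initially $N=0$ and $I=J=\emptyset$
\REPEAT
  \IF{$g(x^N)\leqslant\varepsilon\|\nd g(x^N)\|_*+\delta$}
    \STATE $h_N\leftarrow\varepsilon/\|\nd f(x^N)\|_*^2$, \
           $p_N\leftarrow h_N\nd f(x^N)$, \ add $N$ to $I$
  \ELSE
    \STATE $h_N\leftarrow\varepsilon/\|\nd g(x^N)\|_*$, \
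           $p_N\leftarrow h_N\nd g(x^N)$, \ add $N$ to $J$
  \ENDIF
  \STATE $x^{N+1}\leftarrow\Mirr_{x^N}(p_N)$, \ $N\leftarrow N+1$
\UNTIL{$2\Theta_0^2/\varepsilon^2\leqslant
       \sum_{k\in I}\|\nd f(x^k)\|_*^{-2}+|J|$}
\ENSURE $\widehat{x}=\sum_{k\in I}h_kx^k\big/\sum_{k\in I}h_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:1}
When Algorithm~\ref{alg:1} stops, $I$ is nonempty and
$$f(\widehat{x})-f(x_*)\leqslant\varepsilon+\delta,\qquad
g(\widehat{x})\leqslant\varepsilon M_g+\delta.$$
\end{theorem}

\begin{proof}
1) We have $\|p_k\|_*=\varepsilon/\|\nd f(x^k)\|_*$ on $I$ and
$\|p_k\|_*=\varepsilon$ on $J$. Thus the stopping rule and the failure of the
test on $g$ read
\begin{equation}\label{eq:rules}
2\Theta_0^2\leqslant\sum_{k<N}\|p_k\|_*^2,\qquad
h_k\bigl(g(x^k)-\delta\bigr)>\|p_k\|_*^2\quad(k\in J).
\end{equation}

2) The first inequality gives \eqref{eq:all} with $z=x_*$. The second, with
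\eqref{eq:sub} for $g$ and $g(x_*)\leqslant0$, gives
$\langle p_k,x^k-x_*\rangle>\|p_k\|_*^2$ for $k\in J$. So not all indices lie in
$J$, and those that do can be deleted from \eqref{eq:all}:
\begin{equation}\label{eq:prod}
I\neq\emptyset,\qquad
\sum_{k\in I}\langle p_k,x^k-x_*\rangle\leqslant\sum_{k\in I}\|p_k\|_*^2 .
\end{equation}

3) Since $\|p_k\|_*^2=\varepsilon h_k$ on $I$, \eqref{eq:sub} and
\eqref{eq:prod} give
$$\sum_{k\in I}h_k\bigl(f(x^k)-f(x_*)-\delta\bigr)\leqslant
\varepsilon\sum_{k\in I}h_k .$$
Also $g(x^k)\leqslant\varepsilon M_g+\delta$ on $I$, by the test. Jensen's
inequality for $f$ and for $g$ finishes the proof.
\end{proof}

The other two methods normalize the productive steps. Following Nesterov
\cite[Section 3.2]{N}, their accuracy is measured by
$$v_f^{\delta}(x,x_*)=\frac{\langle\nd f(x),x-x_*\rangle}{\|\nd f(x)\|_*},$$
which is taken to be $0$ if $\nd f(x)=0$.

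\begin{algorithm}[H]
\caption{Adaptive mirror descent with normalized productive steps \cite{S}}
\label{alg:2}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon$, $\Theta_0$, $x^0$; initially $N=0$ and $I=J=\emptyset$
\REPEAT
  \IF{$g(x^N)\leqslant\varepsilon+\delta$}
    \STATE $h_N\leftarrow\varepsilon/\|\nd f(x^N)\|_*$, \
           $p_N\leftarrow h_N\nd f(x^N)$, \ add $N$ to $I$
  \ELSE
    \STATE $h_N\leftarrow\varepsilon/\|\nd g(x^N)\|_*^2$, \
           $p_N\leftarrow h_N\nd g(x^N)$, \ add $N$ to $J$
  \ENDIF
  \STATE $x^{N+1}\leftarrow\Mirr_{x^N}(p_N)$, \ $N\leftarrow N+1$
\UNTIL{$2\Theta_0^2/\varepsilon^2\leqslant
       |I|+\sum_{k\in J}\|\nd g(x^k)\|_*^{-2}$}
\ENSURE $\bar{x}=\argmin_{x^k,\,k\in I}f(x^k)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Adaptive mirror descent with all steps normalized \cite{S}}
\label{alg:3}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon$, $\Theta_0$, $x^0$; initially $N=0$ and $I=J=\emptyset$
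\REPEAT
  \IF{$g(x^N)\leqslant\varepsilon\|\nd g(x^N)\|_*+\delta$}
    \STATE $h_N\leftarrow\varepsilon/\|\nd f(x^N)\|_*$, \
           $p_N\leftarrow h_N\nd f(x^N)$, \ add $N$ to $I$
  \ELSE
    \STATE $h_N\leftarrow\varepsilon/\|\nd g(x^N)\|_*$, \
           $p_N\leftarrow h_N\nd g(x^N)$, \ add $N$ to $J$
  \ENDIF
  \STATE $x^{N+1}\leftarrow\Mirr_{x^N}(p_N)$, \ $N\leftarrow N+1$
\UNTIL{$2\Theta_0^2/\varepsilon^2\leqslant N$}
\ENSURE $\bar{x}=\argmin_{x^k,\,k\in I}f(x^k)$
\end{algorithmic}
\end{algorithm}

Part 2) of the preceding proof used nothing about the step sizes beyond
\eqref{eq:rules}. Theorems 1.2 and 1.3 of \cite{S}, which we state together,
therefore need no new estimate.

\begin{theorem}\label{th:2}
Algorithm~\ref{alg:2} stops within
$\lceil2\max\{1,M_g^2\}\Theta_0^2/\varepsilon^2\rceil$ steps, and
Algorithm~\ref{alg:3} within $\lceil2\Theta_0^2/\varepsilon^2\rceil$ steps. In
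both cases $I$ is then nonempty, and
$$\min_{k\in I}v_f^{\delta}(x^k,x_*)\leqslant\varepsilon,\qquad
\max_{k\in I}g(x^k)\leqslant
\begin{cases}
\varepsilon+\delta&\text{for Algorithm~\ref{alg:2}},\\
\varepsilon M_g+\delta&\text{for Algorithm~\ref{alg:3}}.
\end{cases}$$
\end{theorem}

\begin{proof}
Each step adds at least $1/\max\{1,M_g^2\}$ to the right-hand side of the
stopping rule of Algorithm~\ref{alg:2}, and $1$ to that of
Algorithm~\ref{alg:3}. This gives the step counts. The bounds on $g$ come from
the tests.

On $I$ we have $\|p_k\|_*=\varepsilon$. On $J$ we have
$\|p_k\|_*^2=\varepsilon h_k$ in Algorithm~\ref{alg:2} and
$\|p_k\|_*=\varepsilon$ in Algorithm~\ref{alg:3}. So in both methods the
stopping rule and the failed test are again \eqref{eq:rules}, and
\eqref{eq:prod} follows. After division by $\varepsilon$ it reads
$\sum_{k\in I}v_f^{\delta}(x^k,x_*)\leqslant\varepsilon|I|$.
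\end{proof}

It remains to see that the terms $+\delta$ cannot be reduced.

\begin{example}\label{ex}
Given $\varepsilon>0$ and $\delta\geqslant0$, put $c=\varepsilon+\delta$ and
$$Q=\mathbb{R},\quad d(x)=x^2/2,\quad x^0=0,\quad f(x)=|x+c|,\quad g(x)=x+c.$$
Then $x_*=-c$, and we take $\Theta_0^2=c^2/2$. The only $\delta$-subgradient of
$g$ is $1$, so $M_g=1$. The oracle may return $\nd f(0)=\varepsilon/c$, because
$$f(u)\geqslant\frac{\varepsilon}{c}(u+c)=f(0)+\frac{\varepsilon}{c}\,u-\delta.$$
Since $g(0)=\varepsilon+\delta$, the first step of each algorithm is productive,
and the bounds on $g$ in Theorem~\ref{th:2} are attained. In
Algorithm~\ref{alg:1} we get $p_0^2=c^2=2\Theta_0^2$, so it stops after this step
and returns $\widehat{x}=0$. Both bounds of Theorem~\ref{th:1} are then
equalities.
\end{example}

We end by saying what is borrowed and what is saved. The inequality
$T_k+a_k\leqslant T_{k+1}$ is equivalent to the classical one-step inequality
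(Lemma 1.2 of \cite{S}, quoted there without proof). That inequality is usually
derived from the three-point identity of Chen and Teboulle \cite{CT}, which the
tangent form makes unnecessary. Linearizations of $d$ are also used to analyse
mirror descent by Ito and Fukuda \cite{IF}, and Nesterov \cite{N24} uses the
fact that a difference of two Bregman distances is affine. The shortest complete
earlier argument we know is \cite[Lemma 1 and Theorem 1]{BDGST}, for $\delta=0$
and another step-size rule; it already deduces $I\neq\emptyset$ from a strict
inequality. Like \cite{S}, it writes separate recursions for $V$ on $I$ and on
$J$, substitutes the step sizes, and regroups the sum until the stopping rule
appears. Writing the rules in the form \eqref{eq:rules} replaces that
calculation by the deletion of terms from \eqref{eq:all}, done once for all
three methods.

\end{document}
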